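\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Sharp error estimates for iterated cubic bounds\\ in nonconvex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zamani introduced a cubic bound for quadratically constrained quadratic programs and proved that, for standard quadratic programs, it equals the first bound of Parrilo's hierarchy. He also proposed to iterate the bound and asked whether the iteration terminates. We analyze all levels of this hierarchy. For standard quadratic programs in $n\geq5$ variables, the worst-case relative error at level $k$ is $\min\{n,k\}/k^2$ up to absolute constants. The same holds for the hierarchy of Pe\~na, Vera and Zuluaga, and the upper estimate improves the Fang--Fawzi estimate for Parrilo's hierarchy by a factor $n$. The iteration terminates for all standard quadratic programs in $n$ variables if and only if $n\leq5$. Moreover, it converges for every feasible quadratically constrained program with bounded variables, with error $O(k^{-2})$ when the constraints are linear.
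\end{abstract}

\noindent\textbf{Keywords:} Quadratically constrained quadratic programming; Standard quadratic programming; Copositive matrices; Convergence rate

\section{Introduction}
This paper concerns lower bounds for the problem
\begin{equation}\tag{QCQP}\label{P}
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\geq0,\quad i=1,\dots,m,\\
& Ax=d,\quad x\in[0,1]^n,
\end{array}
\end{equation}
where $f,g_1,\dots,g_m$ are quadratic functions, not necessarily convex or concave. We assume that the feasible set $F$ is nonempty and write $f^*$ for the optimal value. The problem is already NP-hard when it is a standard quadratic program, that is, the minimization of a quadratic form over the standard simplex.

Zamani \cite{Za} obtained a cubic bound for \eqref{P} by allowing quadratic Lagrange multipliers. His main theorem identifies this bound, for standard quadratic programs, with the first level of Parrilo's hierarchy \cite{Pa}. He noted that the functions certified by the bound can serve as multipliers in turn, and he left open whether the resulting hierarchy converges in finitely many steps. Related recursive constructions appear in \cite{LS,KT,BD}, and Kojima and Tun\c{c}el \cite{KT} proved asymptotic convergence of theirs.

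More is known about two stronger hierarchies for standard quadratic programs, Parrilo's and that of Pe\~na, Vera and Zuluaga \cite{PVZ}. By a theorem of Bomze and de Klerk \cite{BK}, both have relative error at most $1/(k+1)$ at level $k$. For the second hierarchy we know of no better estimate in the literature. For the first, the work of Fang and Fawzi \cite{FF} gives $O(n^2/k^2)$ once $k$ exceeds a multiple of $n$, and the results announced in \cite{Opt} give $O(k^{-4})$ with an instance-dependent constant and threshold. These two estimates use sums of squares of growing degree. Parrilo's hierarchy always terminates for $n\leq5$ \cite{Di,SV}, but not for $n\geq6$ \cite{LV}.

Our main result, Theorem \ref{main}, determines the accuracy of every level of the cubic hierarchy. For standard quadratic programs the relative error at level $k$ is at most
\[
\min\Bigl\{\frac1{k+1},\ \frac{261\,n}{k^2}\Bigr\},
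\]
and this is optimal up to an absolute constant for all $n\geq5$ and $k\geq1$. Only semidefinite blocks of order $n$ are needed, and the estimate passes to both stronger hierarchies. We also answer Zamani's question: termination holds for all standard quadratic programs exactly when $n\leq5$. For $n=5$ this strengthens the theorem of Schweighofer and Vargas \cite{SV}.

Section 2 defines the hierarchy and proves its convergence for \eqref{P}. Section 3 treats standard quadratic programs, and Section 4 deals with finite convergence.

\subsection{Notation}
We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $J=ee^T$, and $\Delta=\{y\geq0:e^Ty=1\}$. For symmetric matrices, $M\bullet X=\tr(MX)$ and $M[y]=y^TMy$, and $\|M\|_\infty$ is the largest absolute value of an entry. The symbol $\succeq$ is the semidefinite order, while \emph{nonnegative} refers to the entries. A matrix $M$ is copositive if $M[y]\geq0$ for all $y\geq0$. A completely positive matrix is a sum of matrices $yy^T$ with $y\geq0$. The dual of a cone $K$ is $K^*$. The letter $C$ denotes positive constants that may change from line to line.

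\section{Iterated cubic bounds}
Let $\cX=\{x\in[0,1]^n:Ax=d\}$. The hierarchy described in \cite[Section 3]{Za} can be written as follows. Let $\cH^0$ be the cone of convex quadratic functions that are nonnegative on $\cX$. Let $\cH^{k+1}$ consist of the quadratic functions of the form
\begin{equation}\label{H}
\sigma+\kappa+\sum_{i=1}^m\lambda_ig_i+\sum_j\alpha_j\,(Ax-d)_j+\sum_{i=1}^n\bigl(\beta_ix_i+\gamma_i(1-x_i)\bigr).
\end{equation}
Here $\sigma$ is a quadratic function that is nonnegative on $\R^n$, $\kappa$ has degree at most three and nonnegative coefficients, the $\alpha_j$ are arbitrary quadratic functions, and $\lambda_i,\beta_i,\gamma_i\in\cH^k$ with $\lambda_i$ affine. The $k$th cubic bound is
\[
z^k=\sup\{\ell:f-\ell\in\cH^k\}.
\]
Thus $z^1$ is the original cubic bound, and $z^1\leq z^2\leq\dots\leq f^*$.

It is convenient to work with forms. Let $\cR^0$ be a convex cone of symmetric $N\times N$ matrices that contains all positive semidefinite and all nonnegative matrices. Define increasing convex cones and the associated bounds by
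\begin{equation}\label{R}
\begin{aligned}
\cR^{k+1}&=\Bigl\{M:(e^Ty)M[y]=\sum_{i=1}^Ny_iM_i[y]\text{ for some }M_1,\dots,M_N\in\cR^k\Bigr\},\\
r^k(Q)&=\sup\{\ell:Q-\ell J\in\cR^k\}.
\end{aligned}
\end{equation}
For \eqref{P} we take $N=2n$ and $y(x)=(x,e-x)/n$, so that $e^Ty(x)=1$. If $U$ is the linear span of $\{y(x):Ax=d\}$, then $y(\cX)=U\cap\Delta$. Choose $Q,G_i$ with $Q[y(x)]=f(x)$ and $G_i[y(x)]=g_i(x)$. Let $\cR^0$ be generated by the positive semidefinite matrices, the nonnegative matrices, the $G_i$, and the matrices whose forms vanish on $U$. Each generator $M$ satisfies $M[y(x)]\in\cH^1$. By induction, $M\in\cR^k$ implies $M[y(x)]\in\cH^{k+1}$, and hence
\begin{equation}\label{rz}
r^k(Q)\leq z^{k+1}\leq f^*.
\end{equation}

The next two lemmas hold for any $\cR^0$ as in \eqref{R}. The first turns a dual solution into a random process. Tensor descriptions of dual cones were used by Dong \cite{Do}, and the idea of conditioning a relaxed solution while tracking its variance or entropy comes from \cite{BRS,RT}.

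\begin{lemma}\label{process}
Let $r^k(Q)$ be finite. There are random indices $\xi_1,\dots,\xi_k\in\{1,\dots,N\}$ and matrices $X_t\in(\cR^{k-t})^*$, $0\leq t\leq k$, such that $X_t$ is a function of $\xi_1,\dots,\xi_t$, $J\bullet X_t=1$, $Q\bullet X_0\leq r^k(Q)$, and the following holds with $u_t=X_te$. Given $\xi_1,\dots,\xi_t$ with $t<k$, there is a symmetric tensor $(T_{ijl})$ whose slices $T_i=(T_{ijl})_{jl}$ lie in $(\cR^0)^*$ and sum to $X_t$. The event $\xi_{t+1}=i$ has conditional probability $u_{t,i}$, and on this event $X_{t+1}=T_i/u_{t,i}$.
\end{lemma}
\begin{proof}
The matrix $Q-r^k(Q)J$ is not an interior point of $\cR^k$, so its inner product with some nonzero $X_0\in(\cR^k)^*$ is nonpositive. As $X_0$ is nonnegative, we can normalize $J\bullet X_0=1$.

Suppose that $X_t$ is given. Consider the cone of cubic forms $\sum_iy_iM_i[y]$ with $M_i\in\cR^{k-t-1}$. The functional $(e^Ty)M[y]\mapsto M\bullet X_t$ is nonnegative on the intersection of its domain with this cone. Its domain contains $(e^Ty)^3$, an interior point of the cone. By Krein's extension theorem it extends to a functional $L$ that is nonnegative on the whole cone. Put $T_{ijl}=L(y_iy_jy_l)$. Then $T_i\in(\cR^{k-t-1})^*$, $\sum_iT_i=X_t$ and $J\bullet T_i=u_{t,i}$.
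\end{proof}

Write $\E_t$ for expectation given $\xi_1,\dots,\xi_t$. Each $X_t$ is positive semidefinite and nonnegative. Thus $u_t\in\Delta$, and the Cauchy--Schwarz inequality gives
\[
V_t:=X_t-u_tu_t^T\succeq0.
\]
Both $(X_t)$ and $(u_t)$ are martingales. If $u_{t,i}=0$, then row $i$ vanishes from time $t$ on, and we omit such indices from quotients and logarithms. By symmetry of $T$, we have $u_{t+1}=X_te_i/u_{t,i}$ when $\xi_{t+1}=i$. Therefore $\E_t[e_{\xi_{t+1}}u_{t+1}^T]=X_t$, and the martingale property yields
\begin{equation}\label{pairs}
\E_t[e_{\xi_s}u_{s'}^T]=X_t\quad(t<s\leq s'\leq k),\qquad
\E_t[e_{\xi_s}e_{\xi_{s'}}^T]=X_t\quad(t<s<s'\leq k).
\end{equation}
The construction does not require the whole sequence $(\xi_t)$ to be exchangeable.

For a nonnegative symmetric $X$ with $J\bullet X=1$ and $u=Xe$, let
\[
I(X)=\sum_{i,j}X_{ij}\log\frac{X_{ij}}{u_iu_j}
\]
be its mutual information. We control this quantity through the potential
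\[
\Phi_t=\sum_i\varphi_{t,i},\qquad\varphi_{t,i}=\sqrt{(X_t)_{ii}}-u_{t,i}\geq0.
\]

\begin{lemma}\label{decay}
For $0\leq s\leq k$ and every index $i$,
\[
\text{\rm(a)}\ \ \E(V_s)_{ii}\leq\frac{u_{0,i}}{s+1},\qquad
\text{\rm(b)}\ \ \E\Phi_s\leq\frac{2N}{s+8},\qquad
\text{\rm(c)}\ \ \sum_{t=s}^{k-1}\E I(X_t)\leq\frac{4N}{s+8}.
\]
\end{lemma}
\begin{proof}
If nonnegative numbers satisfy $a_{t+1}\leq a_t-a_t^2/c$ and $a_0\leq c/j$, then $a_t\leq c/(t+j)$. Indeed, $1/a_{t+1}\geq1/a_t+1/c$ as long as $a_{t+1}>0$. We use this observation twice.

(a) The difference $(V_t)_{ii}-\E_t(V_{t+1})_{ii}$ is the conditional variance of $u_{t+1,i}$. The event $\xi_{t+1}=i$ alone contributes $(V_t)_{ii}^2/u_{t,i}$ to this variance. By the Cauchy--Schwarz inequality, $a_t=\E(V_t)_{ii}$ satisfies $a_{t+1}\leq a_t-a_t^2/u_{0,i}$. Also $a_0\leq u_{0,i}$.

(b) Fix $i$ and the history up to time $t$. Write $u=u_t$ and $a=(X_t)_{ii}$, and assume $a>0$. The numbers $\pi_j=T_{jii}/a$ form a probability vector, and
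\[
\E_t\sqrt{(X_{t+1})_{ii}}=\sqrt a\sum_j\sqrt{u_j\pi_j}
=\sqrt a\Bigl(1-\frac12\sum_j(\sqrt{\pi_j}-\sqrt{u_j})^2\Bigr).
\]
Since $T_i\succeq0$, we have $T_{iii}u_i=T_i[e_i]\,T_i[e]\geq(e_i^TT_ie)^2=a^2$. Hence $\pi_i\geq a/u_i\geq u_i$, and so $(\sqrt{\pi_i}-\sqrt{u_i})^2\geq\varphi_{t,i}^2/u_i$. As $\sqrt a\geq u_i$, it follows that
\[
\E_t\varphi_{t+1,i}\leq\varphi_{t,i}-\tfrac12\varphi_{t,i}^2.
\]
This is trivially true when $a=0$. Thus $a_t=\E\varphi_{t,i}$ satisfies $a_{t+1}\leq a_t-a_t^2/2$, and $a_0\leq\sqrt{u_{0,i}}-u_{0,i}\leq1/4$.

(c) With $h(u)=-\sum_iu_i\log u_i$ we have $I(X_t)=h(u_t)-\E_th(u_{t+1})$. The sum in (c) therefore equals $\E\sum_iu_{k,i}\log(u_{k,i}/u_{s,i})$. Jensen's inequality with the density $u_{k,i}/u_{s,i}$ gives
\[
\E_s\Bigl[u_{k,i}\log\frac{u_{k,i}}{u_{s,i}}\Bigr]
\leq u_{s,i}\log\frac{\E_su_{k,i}^2}{u_{s,i}^2}
\leq u_{s,i}\log\frac{(X_s)_{ii}}{u_{s,i}^2}\leq2\varphi_{s,i}.
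\]
Now apply (b).
\end{proof}

By (c), some $X_t$ has expected mutual information $O(N/k^2)$. Replacing $X_t$ by $u_tu_t^T$ and using Pinsker's inequality would give an error of order $\sqrt{I(X_t)}$. The following lemma removes the square root.

\begin{lemma}\label{static}
For every subspace $U\subseteq\R^N$ there is a constant $C$ with the following property. Let $X\succeq0$ be nonnegative, with range in $U$ and $J\bullet X=1$. If $M[y]\geq0$ on $K=U\cap\R^N_+$, then $M\bullet X\geq-C\|M\|_\infty I(X)$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Suppose that $c\in\R^q_+$ and $S\succeq0$ satisfy
\begin{equation}\label{small}
|S_{rs}|\leq C(\sqrt{c_rc_s}+1)\quad\text{for all }r,s.
\end{equation}
We show that the distance of $Y=cc^T+S$ from the completely positive cone is bounded in terms of $C$ and $q$.

The entries of $Y$ are bounded below. After adding a bounded multiple of $J$ to $S$, we may assume that $Y$ is nonnegative. Put $\varepsilon=1/(2q+1)$, and choose a constant $\tau$ such that $S_{rr}\leq\varepsilon c_r^2$ whenever $c_r\geq\tau$. Let $\cB=\{r:c_r\geq\tau\}$, and let $\cA$ be its complement. The block $Y_{\cA\cA}$ is bounded. We extend subvectors and submatrices by zeros.

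For $r\in\cA$ with $Y_{rr}>0$, put $b_r=(Ye_r)_\cB$ and $a_r=qY_{rr}/\varepsilon$. The other rows in $\cA$ vanish. Since $b_rb_r^T\preceq Y_{rr}Y_{\cB\cB}$, the matrix $Z=Y_{\cB\cB}-\sum_rb_rb_r^T/a_r$ satisfies $(1-\varepsilon)Y_{\cB\cB}\preceq Z\preceq Y_{\cB\cB}$. Consequently
\[
Z=(1-\varepsilon)c_\cB c_\cB^T+\sum_{l=1}^qv_lv_l^T,
\]
where the $v_l$ are supported on $\cB$ and $v_{l,r}^2\leq2\varepsilon c_r^2$. As $2q\varepsilon=1-\varepsilon$, the $2q$ vectors $\sqrt{1-\varepsilon}\,c_\cB\pm\sqrt q\,v_l$ are nonnegative, and $Z$ is the average of their outer products. Hence
\[
Z+\sum_r\frac{(b_r+a_re_r)(b_r+a_re_r)^T}{a_r}
\]
is completely positive. It is bounded on the block $\cA\times\cA$ and agrees with $Y$ elsewhere.

\emph{Step 2.} Put $u=Xe\in K$, $V=X-uu^T\succeq0$ and $\delta=\sqrt{I(X)}$. The Hellinger estimate $\sum_{i,j}(\sqrt{X_{ij}}-\sqrt{u_iu_j})^2\leq I(X)$ gives $|V_{ij}|\leq2\delta\sqrt{u_iu_j}+\delta^2$. The case $\delta=0$ is clear. Otherwise divide $u$ by $\delta$ and $X,V$ by $\delta^2$. Then $|V_{ij}|\leq2\sqrt{u_iu_j}+1$, and we must show $M\bullet X\geq-C\|M\|_\infty$.

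Fix a matrix $\Gamma$ whose $q$ nonzero columns generate $K$. For each $r$, maximize the $r$th coordinate over $\{c\geq0:\Gamma c=u\}$, and let $c$ be the average of the $q$ maximizers. If $c'\geq0$ and $\Gamma c'\leq2u$, then $2u-\Gamma c'\in K$, and therefore $c'\leq2qc$.

Order the coordinates so that $u_1\leq\dots\leq u_N$. Let $(h^j)_{j\in\Pi}$ be the reduced echelon basis of $U$. Thus $h^j_i=0$ for $i<j$, and $v=\sum_{j\in\Pi}v_jh^j$ for all $v\in U$. There are finitely many orderings, so some $\eta>0$ depending only on $U$ satisfies $\eta|h^j_i|\leq1$ for all $i,j$.

For $j\in\Pi$ with $u_j>0$, the vector $u+\eta u_jh^j$ lies in $K$ and is at most $2u$. By Hoffman's error bound \cite{Ho}, it equals $\Gamma c'$ for some $c'\geq0$ with $\|c'-c\|\leq Cu_j$. Then $w^j=(c'-c)/(\eta u_j)$ satisfies $\Gamma w^j=h^j$ and
\[
|w^j_r|\leq C\min\{1,c_r/u_j\}\leq C\min\{1,\sqrt{c_r/u_j}\}.
\]
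Put $S=\sum V_{jl}w^j(w^l)^T$, summed over $j,l\in\Pi$ with $u_j,u_l>0$. This matrix is positive semidefinite and satisfies \eqref{small}. The range of $V$ lies in $U$ and its rows with $u_j=0$ vanish, so $X=\Gamma(cc^T+S)\Gamma^T$. Since $\Gamma^TM\Gamma$ is copositive, Step 1 completes the proof.
\end{proof}

By the \L ojasiewicz inequality, there are $C>0$ and $\theta\in(0,1]$ such that
\begin{equation}\label{loj}
\dist(x,F)\leq C\max\{0,-g_1(x),\dots,-g_m(x)\}^\theta\quad\text{for all }x\in\cX.
\end{equation}

\begin{theorem}\label{general}
The bounds $z^k$ converge to $f^*$, and $f^*-z^k=O(k^{-\theta})$ for every $\theta$ as in \eqref{loj}. If $m=0$, then $f^*-z^k=O(k^{-2})$.
\end{theorem}
\begin{proof}
By \eqref{rz} and Lemma \ref{process}, $z^{k+1}\geq Q\bullet X_0=\E[Q\bullet X_t]$ for $t\leq k$. If $a\perp U$, then $-aa^T\in\cR^0$, so $X_ta=0$. Thus the range of $X_t$ lies in $U$. In particular $u_k=y(\hat x)$ for a random point $\hat x\in\cX$.

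Put $\tau=\tr V_k$. From $G_i\bullet X_k\geq0$ we get $g_i(\hat x)\geq-C\tau$. By \eqref{loj},
\[
Q\bullet X_k\geq f(\hat x)-C\tau\geq f^*-C\tau^\theta-C\tau.
\]
Lemma \ref{decay}(a) gives $\E\tau\leq1/(k+1)$, and Jensen's inequality proves the first assertion.

If $m=0$, the form of $Q-f^*J$ is nonnegative on $U\cap\R^N_+$. Lemma \ref{decay}(c) with $s=\lfloor k/2\rfloor$ gives a $t$ with $\E I(X_t)\leq16N/k^2$. Apply Lemma \ref{static} to $X_t$ and take expectations.
\end{proof}

\section{Standard quadratic programs}
We now specialize to
\begin{equation}\tag{StQP}\label{SQ}
\ell_Q=\min\{Q[x]:x\in\Delta\subset\R^n\},
\end{equation}
and write $z^k_Q$ for its $k$th cubic bound. The terms $\gamma_i(1-x_i)$ in \eqref{H} can be omitted, because $1-x_i=\sum_{j\neq i}x_j$ when $e^Tx=1$. For \eqref{SQ} we use \eqref{R} with $N=n$, and $\cR^0$ is the cone of sums of a positive semidefinite and a nonnegative matrix.

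The cones of Pe\~na, Vera and Zuluaga \cite{PVZ} and of Parrilo \cite{Pa} are
\begin{align*}
\mathcal Q^k&=\Bigl\{M:(e^Tx)^kM[x]=\sum_{|a|=k}x^aM_a[x]\text{ for some }M_a\in\cR^0\Bigr\},\\
\mathcal P^k&=\Bigl\{M:\bigl(\textstyle\sum_ix_i^2\bigr)^kM[(x_1^2,\dots,x_n^2)]\text{ is a sum of squares}\Bigr\}.
\end{align*}
Let $\nu^k_Q$ and $p^k_Q$ be the suprema of the $\ell$ for which $Q-\ell J$ lies in $\mathcal Q^k$ and in $\mathcal P^k$, respectively.

\begin{proposition}\label{compare}
For $k\geq1$ we have $z^k_Q=r^k(Q)\leq\nu^k_Q\leq p^k_Q\leq\ell_Q$.
\end{proposition}
\begin{proof}
Induction gives $\cR^k\subseteq\mathcal Q^k$, and substituting squares gives $\mathcal Q^k\subseteq\mathcal P^k$. It remains to prove the equality. For a quadratic function $h$, let $\hat h$ be the symmetric matrix whose form agrees with $h$ on $e^Tx=1$. We show that $h\in\cH^k$ implies $\hat h\in\cR^k$, and conversely if $k\geq1$.

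A function in $\cH^0$ is the sum of its tangent at a minimizer over $\Delta$ and a quadratic function that is nonnegative on $\R^n$. The tangent is nonnegative on $\Delta$, so its matrix is nonnegative. The matrix of the other summand is positive semidefinite. This settles $k=0$. If $h\in\cH^{k+1}$, homogenizing \eqref{H} gives
\[
(e^Tx)\hat h[x]=\sum_ix_i(\hat\sigma+N_i+\hat\beta_i)[x],
\]
where the nonnegative matrices $N_i$ come from $\kappa$. By induction $\hat h\in\cR^{k+1}$.

Conversely, let $\hat h\in\cR^{k+1}$. Then $h=\sum_ix_iM_i[x]+\alpha(x)(e^Tx-1)$ with $M_i\in\cR^k$ and $\alpha$ quadratic. For $k=0$, move the nonnegative parts of the $M_i$ into $\kappa$. For $k\geq1$, induction gives $M_i[x]\in\cH^k$. In both cases $h\in\cH^{k+1}$.
\end{proof}

Since $\cR^1=\mathcal Q^1=\mathcal P^1$ \cite{PVZ}, the case $k=1$ is Zamani's equality $z^1_Q=p^1_Q$. To treat higher levels with the right dependence on $n$, we need a substitute for Lemma \ref{static} with absolute constants. We obtain it by rounding two groups of coordinates in different ways.

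\begin{lemma}\label{round}
In the setting of Lemma \ref{process}, let $M$ be copositive with $\|M\|_\infty\leq1$. Then
\[
M\bullet X_t\geq-6I(X_t)-\frac{5\Phi_t}{k-t}\qquad(0\leq t<k).
\]
\end{lemma}
\begin{proof}
Fix the history up to time $t$, and write $X=X_t$ and $u=u_t$. It suffices to construct a random vector $y\geq0$ with
\begin{equation}\label{goal}
\sum_{i,j}|\E_t[y_iy_j]-X_{ij}|\leq6I(X)+\frac{5\Phi_t}{k-t}.
\end{equation}
Let $\cB=\{i:u_i>0,\ X_{ii}\leq2u_i^2\}$, and let $\cA$ be its complement. For $i,j\in\cB$ put
\[
S_{ij}=\frac{\E_t[u_{k,i}u_{k,j}]}{u_iu_j}-1,\qquad
G_{ij}=\frac{\E_t(V_k)_{ij}}{u_iu_j},\qquad
R_{ij}=S_{ij}+G_{ij}=\frac{X_{ij}}{u_iu_j}-1.
\]
The matrices $S$ and $G$ are positive semidefinite and $R_{ii}\leq1$. Hence all entries of $S$, $G$ and $R$ lie in $[-1,1]$. Let $\zeta$ be a centered Gaussian vector with covariance $G$, independent of $\xi_{t+1},\dots,\xi_k$. Define
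\[
y_i=\frac{\#\{s:t<s\leq k,\ \xi_s=i\}}{k-t}\quad(i\in\cA),\qquad
y_i=u_{k,i}\exp(\zeta_i-G_{ii}/2)\quad(i\in\cB).
\]

If $i\in\cA$ and $j\in\cB$, then $\E_t[y_iy_j]=X_{ij}$ by \eqref{pairs}, because the exponential factor has mean one.

If $i,j\in\cA$, then \eqref{pairs} gives $\E_t[y_iy_j]-X_{ij}=(\diag(u)-X)_{ij}/(k-t)$. Moreover $u_i\leq\varphi_{t,i}/(\sqrt2-1)\leq\frac52\varphi_{t,i}$ on $\cA$. So this block contributes at most $2\sum_{i\in\cA}u_i/(k-t)\leq5\Phi_t/(k-t)$ to \eqref{goal}.

If $i,j\in\cB$, then $\E_t[y_iy_j]=u_iu_j(1+S_{ij})\exp(G_{ij})$. For $a,b\in[-1,1]$ we have $0\leq\exp(b)-1-b\leq\frac34b^2$, and hence
\[
|(1+a)\exp(b)-1-a-b|\leq\tfrac32b^2+|ab|\leq2(a^2+b^2).
\]
By the Schur product theorem, $\sum_{i,j\in\cB}u_iu_jS_{ij}G_{ij}\geq0$. Therefore this block contributes at most $2\sum_{i,j\in\cB}u_iu_jR_{ij}^2$. Finally,
\[
I(X)=\sum_{i,j}u_iu_j\,\chi\Bigl(\frac{X_{ij}}{u_iu_j}-1\Bigr),\qquad\chi(r)=(1+r)\log(1+r)-r\geq0.
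\]
Taylor's formula gives $\chi(r)\geq r^2/2-r^3/6\geq r^2/3$ on $[-1,1]$. So the last block contributes at most $6I(X)$, which proves \eqref{goal}.
\end{proof}

The next lemma supplies the hard instances. That diagonal scaling and bordering with zeros prevent exactness was discovered in \cite{DDGH} and \cite{LV}. We quantify this effect and show that it adds up over many blocks.

\begin{lemma}\label{lower}
Let $B\notin\cR^0$ be a symmetric matrix of order $q+1$. There are $c>0$ and $\varepsilon\in(0,1]$, depending only on $B$, with the following property. Let $1\leq b\leq k$, $\delta=\varepsilon/k$ and $n\geq1+bq$. Write $x=(x_0,y^1,\dots,y^b,x')\in\R^n$ with $y^l\in\R^q$, and let
\[
Q[x]=\sum_{l=1}^bB[(\delta x_0,y^l)].
\]
Then $\nu^k_Q\leq-cb/k^2$.
\end{lemma}
\begin{proof}
The cone $\cR^0$ is closed, and its dual consists of the nonnegative positive semidefinite matrices. By separation and a small perturbation, there is a positive definite $Y=(Y_{ij})_{i,j=0}^q$ with positive entries, $Y_{00}=1$ and $B\bullet Y=-\gamma<0$. For $w\in\R^q$ write $\bar w=(1,w)$. Define a linear functional $\mu$ on polynomials in $w$ by
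\[
\mu(\bar w\bar w^T)=Y,\qquad\mu(w^a)=\rho^{|a|-5/2}\int_{[0,1]^q}w^a\,dw\quad(|a|\geq3).
\]
It is positive on monomials.

For large $\rho$, all the matrices $\mu(w^a\bar w\bar w^T)$ are positive definite. For $a=0$ the matrix is $Y$. For $|a|\geq3$ it is the moment matrix of a positive density on $(0,\rho)^q$. For $|a|=1$ and $|a|=2$, the Schur complement of the corner entry is $\rho^{1/2}W_a+O(1)$ and $\rho^{3/2}W_a+O(\rho)$, respectively, where $W_a=\int_{[0,1]^q}w^aww^T\,dw$ is positive definite. Fix such a $\rho$. Since $\mu(w_iw^a)\leq\rho\,\mu(w^a)$ for $|a|\geq3$, there is a constant $D$ with
\begin{equation}\label{ratio}
\mu\bigl((e^Tw)w^a\bigr)\leq D\mu(w^a)\quad\text{for all }a.
\end{equation}

Let $\Lambda$ be the product of $b$ copies of $\mu$, acting on polynomials in $w^1,\dots,w^b$. Put $L(h)=\Lambda(h(1,\delta w^1,\dots,\delta w^b,0))$. Each matrix $L(x^axx^T)$ is nonnegative. It is also positive semidefinite: it is either zero, or its corner entry is positive and the Schur complement is block diagonal with positive semidefinite blocks. By the definition of $\mathcal Q^k$,
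\begin{equation}\label{quot}
\nu^k_Q\leq\frac{L((e^Tx)^kQ[x])}{L((e^Tx)^{k+2})}.
\end{equation}

Put $Z_j=\Lambda\bigl((1+\delta\sum_{l\geq2}e^Tw^l)^j\bigr)$, so that $0<Z_j\leq Z_k$ for $j\leq k$. Put also $\beta=\sum_{i,j}|B_{ij}|Y_{ij}$. By \eqref{ratio}, $|\mu((e^Tw)^jB[\bar w])|\leq\beta D^j$. By symmetry between the blocks, the numerator of \eqref{quot} is
\[
b\delta^2\sum_{j=0}^k\binom kj\delta^j\mu\bigl((e^Tw)^jB[\bar w]\bigr)Z_{k-j}
\leq b\delta^2Z_k\bigl(-\gamma+\beta(\exp(\varepsilon D)-1)\bigr).
\]
For small $\varepsilon$ this is at most $-\gamma b\delta^2Z_k/2$. Again by \eqref{ratio}, the positive denominator is at most $(1+b\delta D)^2(1+\delta D)^kZ_k\leq\exp(3\varepsilon D)Z_k$. The assertion follows.
\end{proof}

Let $H$ be the Horn matrix, the $5\times5$ matrix with $H_{ij}=-1$ if $i-j\equiv\pm1\pmod5$ and $H_{ij}=1$ otherwise. It is copositive and lies in $\mathcal P^1\setminus\cR^0$ \cite{HN,Pa}. We measure errors relative to $\omega_Q=\max_iQ_{ii}-\ell_Q$, which is at most the range of $Q[x]$ on $\Delta$.

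\begin{theorem}\label{main}
For every symmetric $n\times n$ matrix $Q$ and every $k\geq1$,
\[
0\leq\ell_Q-p^k_Q\leq\ell_Q-\nu^k_Q\leq\ell_Q-z^k_Q\leq\min\Bigl\{\frac1{k+1},\frac{261\,n}{k^2}\Bigr\}\,\omega_Q.
\]
Conversely, there is an absolute constant $c>0$ such that, for all $n\geq5$ and $k\geq1$, some $Q$ of order $n$ with $\omega_Q=1$ satisfies
\[
\ell_Q-z^k_Q\geq\ell_Q-\nu^k_Q\geq c\,\frac{\min\{n,k\}}{k^2}.
\]
\end{theorem}
\begin{proof}
We start with a standard truncation (cf.\ \cite{HP}). Put $M_{ij}=\min\{Q_{ij}-\ell_Q,\omega_Q\}$, and take a minimizer of $M[x]$ on $\Delta$ with smallest support. If $M_{ij}=\omega_Q$ for two distinct indices in the support, then $M[e_i-e_j]\leq0$. The form is then concave in this direction, which yields a minimizer with smaller support. So $M$ agrees with $Q-\ell_QJ$ on the support, and $M$ is copositive. From $M[e_i+e_j]\geq0$ we obtain $\|M\|_\infty\leq\omega_Q$. Since $X_0$ is nonnegative, Lemma \ref{process} and Proposition \ref{compare} give
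\[
z^k_Q-\ell_Q\geq(Q-\ell_QJ)\bullet X_0\geq M\bullet X_0.
\]

For the first estimate we adapt Nesterov's sampling argument \cite{Ne}. Given $\xi_1,\dots,\xi_k$, draw a pair $(\xi_{k+1},\xi_{k+2})$ with law $X_k$. Each of the two new indices has conditional law $u_k$. By \eqref{pairs}, any two of the $k+2$ indices have joint law $X_0$. Hence
\[
0\leq\E\,M\Bigl[\sum_{s=1}^{k+2}e_{\xi_s}\Bigr]\leq(k+2)\omega_Q+(k+2)(k+1)\,M\bullet X_0,
\]
so $M\bullet X_0\geq-\omega_Q/(k+1)$.

For the second estimate put $s=\lfloor k/3\rfloor$, so that $2s<k$. By Lemma \ref{decay}(c), there is a $t\in\{s,\dots,2s\}$ with
\[
\E I(X_t)\leq\frac{4n}{(s+1)(s+8)}\leq\frac{36n}{k^2}.
\]
The numbers $t+8$ and $k-t$ are at least $k/3$ and their sum exceeds $k$, so their product is at least $2k^2/9$. Lemma \ref{decay}(b) therefore gives $\E\Phi_t/(k-t)\leq9n/k^2$. By Lemma \ref{round},
\[
M\bullet X_0=\E[M\bullet X_t]\geq-(6\cdot36+5\cdot9)\frac n{k^2}\,\omega_Q=-\frac{261\,n}{k^2}\,\omega_Q.
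\]

For the converse, apply Lemma \ref{lower} with $B=H$ and $b=\min\{\lfloor(n-1)/4\rfloor,k\}\geq\min\{n,k\}/8$. The resulting $Q$ is copositive. Its form vanishes at the sum of the first two unit vectors of the block $y^1$, so $\ell_Q=0$. Its largest diagonal entry is $1$, because $b\delta^2\leq1$. Thus $\omega_Q=1$.
\end{proof}

We close the section with a single instance that attains the order $k^{-2}$. It shows that the last assertion of Theorem \ref{general} is sharp, and that the equality $z^1_Q=p^1_Q$ does not extend to high levels.

\begin{example}\label{ex}
Let $n\geq6$ and $Q[x]=H[y]$, where $y$ consists of five of the variables. Then $\ell_Q=0$. Take for $B$ the matrix $H$ preceded by a zero row and column. Lemma \ref{lower} with $b=1$ and Theorem \ref{main} show that $-z^k_Q$ has exact order $k^{-2}$.

Parrilo's error on this instance is $O(k^{-4})$, in agreement with \cite{Opt}. To see this directly, put $s=e^Ty$ and $h(s)=(1-\mathsf T_r(1-2s))/(2r^2s)$, where $\mathsf T_r$ is the Chebyshev polynomial of degree $r\geq2$. Then $h$ has degree $r-1$ and $h(0)=1$. On $[0,1]$ we have $0\leq h\leq1$ and $sh\leq r^{-2}$. Consider the identity
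\[
H[y]+r^{-4}=\frac{1-h^2}s\cdot sH[y]+h^2\cdot(H+J)[y]+(r^{-4}-s^2h^2),
\]
whose terms have degree at most $2r$. By the Markov--Luk\'acs theorem, the polynomials $(1-h^2)/s$ and $r^{-4}-s^2h^2$ are sums of squares weighted by $1$, $s$, $1-s$ and $s(1-s)$, without increase of degree. Moreover $H\in\mathcal P^1$, and $H+J$ is nonnegative. Homogenizing with $e^Tx$ and substituting squares gives $p^{2r-2}_Q\geq-r^{-4}$. Hence $z^k_Q<p^k_Q$ for all large $k$.
\end{example}

\section{Finite convergence}
By Example \ref{ex}, the hierarchy need not terminate when $n\geq6$. This qualitative fact also follows from Proposition \ref{compare} and \cite{LV}. For $n\leq4$, every copositive matrix lies in $\cR^0$ \cite{Di}.

For the remaining case we use Hildebrand's classification \cite{Hi}. With indices modulo $5$, let $T(\psi)$ be the symmetric matrix with entries
\[
T_{ii}=1,\qquad T_{i,i+1}=-\cos\psi_i,\qquad T_{i,i+2}=\cos(\psi_i+\psi_{i+1}).
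\]
Up to a permutation of the indices, every extreme copositive $5\times5$ matrix outside $\cR^0$ equals $DT(\psi)D$ with $D$ positive diagonal. Here either $\psi=0$, which gives $H$, or all $\psi_i$ are positive and $\sum_i\psi_i<\pi$.

It is known that $T(\psi)\in\mathcal P^1$ \cite{DDGH}. We rederive such a certificate, observe that it has some slack, and use the slack to absorb the scaling $D$.

\begin{theorem}\label{five}
Every copositive $5\times5$ matrix belongs to $\cR^k$ for some $k$. Consequently, the cubic hierarchy terminates for all standard quadratic programs in $n$ variables if and only if $n\leq5$.
\end{theorem}
\begin{proof}
The union of the $\cR^k$ is a convex cone, so it suffices to treat $M=DTD$ with $T=T(\psi)$. Put $\sigma=\sum_i\psi_i<\pi$ and
\[
h(t)=\cos t+\cos(\sigma-t)=2\cos(\sigma/2)\cos(t-\sigma/2).
\]
On $[0,\sigma]$ this function is positive and concave, and $h(t)=h(\sigma-t)$.

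For each $i$, define a symmetric matrix $P_i$ by
\[
(P_i)_{ab}=(-1)^{b-a}\cos(\psi_a+\dots+\psi_{b-1})\qquad(i-2\leq a\leq b\leq i+2).
\]
It is the Gram matrix of five unit vectors in the plane, so $P_i\succeq0$. Comparing entries gives
\begin{equation}\label{TP}
\tfrac12(T-P_i)[x]=h(\psi_{i+1}+\psi_{i+2})x_{i-2}x_{i+1}+h(\psi_{i+2}+\psi_{i+3})x_{i-1}x_{i+2}-h(\psi_{i+2})x_{i-2}x_{i+2}.
\end{equation}
Multiplying by $x_i$ and summing over $i$, we obtain
\[
(e^Tx)T[x]=\sum_ix_iS_i[x],\qquad S_i[x]=P_i[x]+2\gamma_ix_{i-2}x_{i+2},
\]
where $\gamma_i=h(\psi_i+\psi_{i+1})+h(\psi_{i+3}+\psi_{i+4})-h(\psi_{i+2})$. Concavity gives $h(a)+h(b)\geq h(0)+h(a+b)$ for $a,b\geq0$ with $a+b\leq\sigma$. Together with the symmetry of $h$, this shows $\gamma_i\geq h(0)>0$. The only negative coefficient in \eqref{TP} belongs to $x_{i-2}x_{i+2}$. Hence $S_i+\tau T\in\cR^0$ for all small $\tau\geq0$.

After multiplying $M$ by a positive number, we may assume that $D=\diag(\delta)$ with $0<\delta_i<1$. Put $B_i=\delta_iDS_iD$ and $\rho=\max_i(1-\delta_i)\in(0,1)$. There is a $\tau_0>0$ such that $B_i+\tau M\in\cR^0$ for all $i$ and all $\tau\in[0,\tau_0]$. Substituting $Dx$ for $x$ gives $(\delta^Tx)M[x]=\sum_jx_jB_j[x]$, that is,
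\begin{equation}\label{contract}
(e^Tx)M[x]=\sum_jx_j\bigl(B_j+(1-\delta_j)M\bigr)[x].
\end{equation}
It follows that
\[
(e^Tx)(B_i+\tau M)[x]=\sum_jx_j\bigl(B_i+\tau(1-\delta_j)M+\tau B_j\bigr)[x].
\]
By induction on $k$, we get $B_i+\tau M\in\cR^k$ for $0\leq\tau\leq\tau_0\rho^{-k}$. Once $\tau_0\rho^{-k}\geq1$, identity \eqref{contract} shows that $M\in\cR^{k+1}$.

For the second assertion, apply the first to $Q-\ell_QJ$ and use Proposition \ref{compare} and the remarks at the start of the section.
\end{proof}

Since $\cR^k\subseteq\mathcal Q^k\subseteq\mathcal P^k$, Theorem \ref{five} contains the result of \cite{SV} on $5\times5$ matrices. The level must depend on the matrix, by \cite{DDGH} or by Theorem \ref{main}.

Finally, termination holds in every dimension for nondegenerate problems with linear constraints.

\begin{proposition}
Let $m=0$ in \eqref{P}. Suppose that the minimizer $\bar x$ is unique and has KKT multipliers that are positive for all active bounds. Then $z^k=f^*$ for all large $k$.
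\end{proposition}
\begin{proof}
We return to the setting of \eqref{rz}. Put $\bar y=y(\bar x)$, $\cA=\{i:\bar y_i=0\}$, $s(y)=\sum_{i\in\cA}y_i$ and $W=\{v\in U:e^Tv=0\}$. If $v\in W$ is nonzero and $v_\cA=0$, then $\bar y\pm\varepsilon v\in U\cap\Delta$ for small $\varepsilon>0$, and uniqueness gives $Q[v]>0$. By Finsler's lemma there is a $\lambda>0$ with $Q[v]\geq-\lambda\sum_{i\in\cA}v_i^2$ for all $v\in W$.

The KKT conditions now give $Q[y]-f^*\geq c\,s(y)-\lambda s(y)^2$ on $U\cap\Delta$, for some $c>0$. Where $s(y)\geq c/(2\lambda)$, the left side is bounded away from zero by uniqueness and compactness. Hence $Q[y]-f^*\geq c's(y)$ on $U\cap\Delta$, for some $c'>0$. The range of $V_k$ lies in $W$, so Lemma \ref{decay}(a) yields
\[
z^{k+1}-f^*\geq\E\bigl[Q[u_k]-f^*+Q\bullet V_k\bigr]\geq\Bigl(c'-\frac\lambda{k+1}\Bigr)s(u_0).
\]
The right side is nonnegative once $k+1\geq\lambda/c'$.
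\end{proof}

\begin{thebibliography}{99}
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, Proc. FOCS 2011; arXiv:1104.4680.
\bibitem{Opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638 (2026).
\bibitem{BK} I.M. Bomze and E. de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, J. Global Optim. 24 (2002), 163--185.
\bibitem{BD} S. Burer and H. Dong, Separation and relaxation for cones of quadratic forms, Math. Program. 137 (2013), 343--370.
\bibitem{Di} P.H. Diananda, On non-negative forms in real variables some or all of which are non-negative, Proc. Cambridge Philos. Soc. 58 (1962), 17--25.
\bibitem{DDGH} P.J.C. Dickinson, M. D\"ur, L. Gijben and R. Hildebrand, Scaling relationship between the copositive cone and Parrilo's first level approximation, Optim. Lett. 7 (2013), 1669--1679.
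\bibitem{Do} H. Dong, Symmetric tensor approximation hierarchies for the completely positive cone, SIAM J. Optim. 23 (2013), 1850--1866.
\bibitem{FF} K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math. Program. 190 (2021), 331--360.
\bibitem{HN} M. Hall and M. Newman, Copositive and completely positive quadratic forms, Proc. Cambridge Philos. Soc. 59 (1963), 329--339.
\bibitem{Hi} R. Hildebrand, The extreme rays of the $5\times5$ copositive cone, Linear Algebra Appl. 437 (2012), 1538--1547.
\bibitem{Ho} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{HP} A.J. Hoffman and F. Pereira, On copositive matrices with $-1,0,1$ entries, J. Combin. Theory Ser. A 14 (1973), 302--309.
\bibitem{KT} M. Kojima and L. Tun\c{c}el, Cones of matrices and successive convex relaxations of nonconvex sets, SIAM J. Optim. 10 (2000), 750--778.
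\bibitem{LV} M. Laurent and L.F. Vargas, Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph, Math. Oper. Res. 48 (2023), 1017--1043.
\bibitem{LS} L. Lov\'asz and A. Schrijver, Cones of matrices and set-functions and 0--1 optimization, SIAM J. Optim. 1 (1991), 166--190.
\bibitem{Ne} Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.
\bibitem{Pa} P.A. Parrilo, Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization, Ph.D. thesis, California Institute of Technology, 2000.
\bibitem{PVZ} J. Pe\~na, J. Vera and L.F. Zuluaga, Computing the stability number of a graph via linear and semidefinite programming, SIAM J. Optim. 18 (2007), 87--105.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA 2012; arXiv:1110.1064.
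\bibitem{SV} M. Schweighofer and L.F. Vargas, Sum-of-squares certificates for copositivity via test states, arXiv:2310.12853 (2023).
\bibitem{Za} M. Zamani, New bounds for nonconvex quadratically constrained quadratic programming, arXiv:1902.08861 (2019).
\end{thebibliography}

\end{document}
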